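# Levitov's Criterion and Logarithmic Multifractality for Almost Diagonal Time-Reversal Invariant Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real symmetric Gaussian matrices on $\mathbb Z^d$, $d\ge1$, with unit diagonal variance and off-diagonal standard deviation $a(x-y)$. The profile $a$ is weak, smooth and $O(|x|^{-d}/\ln|x|)$. We prove that the spectrum is almost surely pure point if $\sum_xa(x)<\infty$ and purely singular continuous otherwise. If the constant in the $O$-bound is also small, the two level term of the virial expansion exponentiates: it fixes the large volume asymptotics of the eigenfunction moments, for $q\ge1$ in a bounded range, up to a constant amplitude. At the threshold $a(x)\sim b/(|x|^d\ln|x|)$, with $b$ small but fixed, this gives logarithmic multifractality with exact exponents on bounded energy intervals. The time averaged return probability has the same exponent and amplitude as the inverse participation ratio.

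## 1. Introduction

Almost diagonal random matrix theories (ADRMT) describe disordered systems which are insulating or close to the Anderson transition. Their correlation functions can be expanded in the number of interacting levels. This virial expansion (VE) was introduced in [1, 2]. Kronmüller, Yevtushenko and Cuevas [3] extended its supersymmetric form to the orthogonal class and computed the two level term for a generic variance profile.

At long times that term is proportional to $\Theta=\sum_xa(x)$, the sum of the hopping amplitudes. The expansion therefore breaks down exactly when $\Theta$ diverges. For the critical power law banded ensemble (PLBRMT) [4], the two level term cannot resolve the anomalous exponent in Chalker's scaling law [5], and the authors of [3] ask for a treatment of all levels with at least one loop accuracy. The scaling law was later checked at the next order in [6].

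The expected answer comes from Levitov's resonance counting [7, 8]. States should be localized if and only if $\Theta<\infty$, and the two level term should exponentiate. Chen, Giraud, Gong and Lemarié [9, 10] applied this reasoning, and the VE, to $a(r)\simeq b/(r\ln^\sigma r)$, which they proposed as a model of the transition in infinite dimension. For $\sigma=1$ they predicted that eigenfunction moments decay as powers of the logarithm of the volume.

The rigorous results known to us stop short of this threshold. The criterion of Aizenman and Molchanov [11] needs $\sum_x a(x)^s<\infty$ for some $s<1$, which fails for every $\sigma$. Jiang and Shi [12] prove localization for power law hopping and conjecture that it can fail at the exponent $d$. Fan, Yang and Yin [13] bound localization lengths from below for bandwidths that grow with the size. Fyodorov, Kupiainen and Webb [14] analyse a recursion that models the resonances, rather than the matrix itself.

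Here we prove both predictions for weak, smooth profiles of order at most $|x|^{-d}/\ln|x|$, in every dimension. The main obstacle is that a block of side $\ell$ is resonant with probability about $1/\ln\ell$. The usual multiscale analysis [15] loses powers of $\ell$, so it cannot be used. We keep its geometry but replace Green's function decay by a bound on the current through a surface. This is a form of the Thouless criterion [16], and it loses only powers of $\ln\ln\ell$. Resonances are then counted by integrating over one diagonal entry, an idea familiar from [17, 18].

Section 2 contains the definitions and theorems, and Section 3 a cavity representation. Sections 4 and 5 add the bonds scale by scale. The two level term is extracted in Section 6 and exponentiated in Section 7. Section 8 gives applications. The multiscale argument is in the Appendix.

## 2. Main Definitions and Results

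Let $|x|$ be the maximum norm and $\Lambda_L=\{x\in\mathbb Z^d:|x|\le L\}$. The entries $H_{xy}=H_{yx}$ are independent centred real Gaussians with

$$\mathbb E H_{xx}^2=1,\qquad \mathbb E H_{xy}^2=a(x-y)^2\quad(x\ne y). \tag{1}$$

We assume that, for nonzero $x,x'$ with $|x-x'|=1$,

$$0\le a(x)=a(-x)\le |x|^{-d}\min\Big\{B,\frac{A}{\ln(1+|x|)}\Big\},\qquad |a(x)-a(x')|\le|x|^{-d-1}. \tag{2}$$

Almost surely $H$ is essentially self-adjoint on finitely supported vectors. Indeed, if $\Pi$ projects onto a deficiency space, then $\sum_y\Pi_{0y}H_{y0}=\pm i\Pi_{00}$. Translation invariance makes the mean of the left side real, so $\Pi=0$.

Let $p$ be the standard Gaussian density and $\rho$ the density of states of $H$. We shall see that $\rho$ is continuous and positive. With $(E_n,u_n)$ the normalized eigenpairs of $H$ restricted to $\Lambda_L$, and $G(z)=(H-z)^{-1}$ on $\mathbb Z^d$, define

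$$I_q(E,L)=\frac1{|\Lambda_L|}\,\mathbb E\sum_{n,x}|u_n(x)|^{2q}\delta(E-E_n),\qquad P(E,\eta)=\frac\eta\pi\,\mathbb E|G_{00}(E+i\eta)|^2. \tag{3}$$

Up to the factor $\eta/\pi$, $P$ is the diagonal two point Green's function of [3] at imaginary frequency. Its integral over $E$ is the return probability averaged over time with the weight $2\eta e^{-2\eta t}$. Finally, put

$$\Theta(L)=\sum_{0<|x|\le L}a(x),\qquad c_q=2\sqrt2\,(q-1)\frac{\Gamma(q-\frac12)}{\Gamma(q)}. \tag{4}$$

**Theorem 1.** *For every $d$ and $A$ there is $B_0>0$ with the following property. If (2) holds with $B\le B_0$, then almost surely the spectrum of $H$ is pure point when $\Theta(\infty)<\infty$, and purely singular continuous when $\Theta(\infty)=\infty$.*

**Theorem 2.** *Fix $d$ and $q_0\ge2$, and assume (2). The following statements are uniform in $E\in\mathbb R$, $q\in[1,q_0]$, $L\ge3$ and the profile.*

*(i) If $A$ and $B$ are sufficiently small, there is an amplitude $\kappa_q(E)$ such that*

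$$I_q(E,L)=e^{-c_q\rho(E)\Theta(L)}\big[\kappa_q(E)+O\big((\ln L)^{-1/40}\big)\big], \tag{5}$$

$$P(E,L^{-d})=e^{-c_2\rho(E)\Theta(L)}\big[\kappa_2(E)+O\big((\ln L)^{-1/40}\big)\big]. \tag{6}$$

*As $B\to0$, $\kappa_q(E)\to p(E)$. In particular, $\kappa_q$ is bounded away from zero on any given bounded interval when $B$ is small.*

*(ii) For any fixed $A$, as $B\to0$, we have $\rho(E)\to p(E)$ and $I_q(E,L)=p(E)e^{-c_q\rho(E)\Theta(L)}+o(1)$.*

## 3. Cavity Representation of the Correlation Functions

We write $(\psi,\phi)=\sum_x\psi(x)\phi(x)$, without complex conjugation, and $\|\psi\|_S$ for the $\ell^2$ norm on $S$. Let $z=E+i\eta$ with $\eta\ge0$. Let $T=H-z$ act on a finite set $D$, possibly with some bonds deleted.

Choose a set $Y\subset D$ of one or two sites, called *pivots*. For $y\in Y$, let $\psi^y$ equal $\delta_y$ on $Y$ and solve $T\psi^y=0$ on $D\setminus Y$. Put

$$h^{xy}=(T\psi^y)(x),\qquad Z^y=\|\psi^y\|^2\ge1,\qquad \zeta^y=H_{yy}-h^{yy}\qquad(x,y\in Y).$$

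The quantities $\psi^y$, $\zeta^y$ and $h^{xy}$ for $x\ne y$ do not depend on the diagonal entries at the pivots.

For $Y=\{0\}$ we drop the superscript. Then $G_{00}=1/(H_{00}-\zeta)$ and $\operatorname{Im}\zeta=\eta Z$. For $\eta=0$ we have $d\zeta/dE=Z$, and each solution of $\zeta(E)=H_{00}$ is an eigenvalue with weight $1/Z$ at the origin.

Extend $p$ to the upper half plane by the Poisson integral. The extension is bounded, positive and Lipschitz. Set

$$F=\mathbb E\big[p(\zeta)Z^{1-q}\big]. \tag{7}$$

Integration over $H_{00}$ gives $F=\mathbb E\sum_n|u_n(0)|^{2q}\delta(E-E_n)$ when $\eta=0$. It gives $F=\frac\eta\pi\mathbb E|G_{00}|^2$ when $\eta>0$ and $q=2$.

We use two standard estimates, valid on any finite set $\Omega$ and for any fixed off-diagonal entries. The first is spectral averaging [17]:

$$\int 1_I(H)_{yy}\,dH_{yy}\le|I|. \tag{8}$$

The second is the Wegner–Minami bound [19]: an interval $I$ contains at least $k$ eigenvalues with probability at most $(C|I||\Omega|)^k/k!$. Thus, if $e_k$ is the $k$-th smallest distance from $E$ to an eigenvalue,

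$$\mathbb P\big(e_k\le tk/|\Omega|\big)\le(Ct)^k. \tag{9}$$

## 4. Screening by the Short Bonds

Starting from an integer $\ell_0$, define

$$\lambda_j=\ln\ell_j,\qquad n_j=\lceil\ln^2\lambda_j\rceil,\qquad \ell_{j+1}=n_j^2\ell_j,\qquad \epsilon_j=\ell_j^{-d}\lambda_j^{-20}.$$

We first choose $\ell_0$ large, depending on $d$ and $A$, and then $B$ small. Constants may depend on $d,A,q_0$. At a scale $\ell=e^\lambda$ we write $f\prec g$, or $f=O_\prec(g)$, for $|f|\le C(\ln\lambda)^Cg$. In particular $\ell_{j+1}\prec\ell_j$.

Let $H_j$ keep only the entries with $|x-y|\le\ell_j$. Put $T_j=H_j-z$ and $W_j=H_{j+1}-H_j$. The matrix $W_j$ is independent of $H_j$, and its entries have standard deviation at most $A\ell_j^{-d}/\lambda_j$.

Let $X,X'$ be matrices determined by $H_j$, of ranks at most $k,k'$. The Gaussian tail bound, applied on nets in two unit spheres, gives

$$\|XW_jX'\|\prec \ell_j^{-d}\lambda_j^{-1}\big(\sqrt k+\sqrt{k'}\big)\|X\|\|X'\| \tag{10}$$

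except with probability $e^{-n_j}$. This probability is smaller than any power of $1/\lambda_j$.

Let $\partial_rU$ be the set of sites within distance $r$ of both $U$ and its complement. The next lemma says that a solution can be cut off with an error far below the level spacing. It is proved in the Appendix.

**Lemma 1.** *Let $T_j$ act on any $D\subset\mathbb Z^d$. Let $U$ be a union of at most two cubes of side at most $5\ell_{j+1}$, and let $N=\partial_{\ell_{j+1}}U$. With probability at least $1-C\lambda_j^{-20}$ there are matrices $\mathcal C,\mathcal B_0,\mathcal B_1$, determined by $H_j$, such that*

$$T_j\,\mathcal C=(1_U+\mathcal B_1)T_j+\epsilon_j\mathcal B_0. \tag{11}$$

*Here $\mathcal B_k=1_N\mathcal B_k1_N$, $\|\mathcal B_k\|\le13$, and $\mathcal C\psi=1_U\psi$ outside $N$.*

## 5. Adding the Bonds of One Scale

Fix $D\subset\mathbb Z^d$ and pivots $Y$, and put $D_j=\{x\in D:\operatorname{dist}(x,Y)\le5\ell_{j+1}\}$. The *chain* in $D$ is the sequence $\psi_j^y,h_j^{xy},Z_j^y,\zeta_j^y$ obtained from $T_j$ on $D_j$. Vectors are extended by zero. For finite $D$ the chain ends at the quantities of the full matrix on $D$.

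Let $\Omega=D_{j+1}\setminus Y$ and $\gamma_j=\ell_j^{-d}\|(H_{j+1}|_\Omega-E)^{-1}\|$. Since $|\Omega|\prec\ell_j^d$, (9) gives

$$\mathbb P(\gamma_j>t)\prec1/t. \tag{12}$$

**Lemma 2.** *Write $\ell=\ell_j$ and $\lambda=\lambda_j$, and fix a set $S$ with $|S|\le\ell^d\lambda^{-60}$. Outside an exceptional event of probability at most $\lambda^{-9}$, the following hold for $x,y\in Y$.*

*(a) $\|\psi^y_{j+1}-\psi^y_j\|\le\theta_j\|\psi^y_j\|$, where $\theta_j=C(\ln\lambda)^C(1+\gamma_j)/\lambda$. If $\eta\ell^d\ge\lambda^{20}$, then $\theta_j$ can be replaced by $\lambda^{-9}$.*

*(b) $|\zeta^y_{j+1}-\zeta^y_j|\le\ell^{-3/4}Z_j^y$.*

*(c) If $\eta=0$, then $\|\psi^y_{j+1}-\psi^y_j\|_S\le\lambda^{-9}\|\psi^y_j\|$.*

*(d) If $\eta=0$, then*

$$h^{xy}_{j+1}-h^{xy}_j-(\psi_j^x,W_j\psi_j^y)\prec\frac{1}{\ell^d\lambda}\Big[(|\psi_j^x|,|\psi_j^y|)+\Big(\lambda^{-1/2}+\frac{\gamma_j}\lambda\Big)\|\psi_j^x\|\|\psi_j^y\|\Big].$$

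*Proof.* By (9) we may assume that $\gamma_j\le\lambda^{10}$, and that the inverses of $T_j$ on $D_j\setminus Y$ and on $\Omega$ have norms at most $\ell^d\lambda^{10}$.

*Enlarging the domain.* Let $\tilde\psi^y,\tilde h^{xy}$ belong to $T_j$ on $D_{j+1}$. Apply Lemma 1 with $U$ the $2\ell_{j+1}$-neighbourhood of $Y$. The vector $\mathcal C\psi_j^y$ is supported in $D_j$, equals $\delta_y$ on $Y$, and satisfies

$$T_j\mathcal C\psi_j^y=\sum_{x\in Y}h_j^{xy}\delta_x+\epsilon_j\mathcal B_0\psi_j^y.$$

Hence both $\psi_j^y$ and $\tilde\psi^y$ differ from it by at most $C\lambda^{-10}\|\psi_j^y\|$. Pairing the equation with $\tilde\psi^x$ gives $|\tilde h^{xy}-h_j^{xy}|\le C\epsilon_j\|\psi_j^x\|\|\psi_j^y\|$. These errors are negligible in (a)–(d); for the term containing $W_j$, use (10). It remains to add $W=W_j$.

*Adding the bonds.* Let $G'=(H_{j+1}|_\Omega-z)^{-1}$, extended by zero. Then

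$$\psi^y_{j+1}=\tilde\psi^y-G'W\tilde\psi^y,\qquad h^{xy}_{j+1}=\tilde h^{xy}+(\tilde\psi^x,W\tilde\psi^y)-(W\tilde\psi^x,G'W\tilde\psi^y). \tag{13}$$

Let $\phi,\psi$ denote $\tilde\psi^x,\tilde\psi^y$ normalized to unit length. Let $G_0,G_0'$ be the resolvents of $H_j|_\Omega$ and $H_{j+1}|_\Omega$ at $z_0=E+i\ell^{-d}$, and put $J=|G_0|^{1/2}$.

The $k$-th singular value of $G_0$ is $O_\prec(\ell^d/k)$. This is trivial for $k<n_j$. For all $k\ge n_j$ it follows from (9), except with probability $Ce^{-n_j}$. Hence $\|G_0\|_{\rm HS}\prec\ell^d$ and $\operatorname{Tr}|G_0|\prec\ell^d\lambda$. Group the eigenvectors into $O(\lambda)$ dyadic blocks and apply (10) to each block and each pair of blocks. This gives

$$\|JWJ\|\prec\lambda^{-1/2},\qquad\|JW\psi\|\prec(\ell^d\lambda)^{-1/2},\qquad\|G_0W\psi\|\prec\lambda^{-1}. \tag{14}$$

The Neumann series now yields $G_0'=G_0+J\mathcal EJ$ with $\|\mathcal E\|\prec\lambda^{-1/2}$. Since $\|J\|\le\ell^{d/2}$, we obtain $\|G_0'W\psi\|\prec\lambda^{-1}$.

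If $\eta\le\ell^{-d}$, then (a) and (b) follow from (13), (14) and

$$G'=G_0'+(z-z_0)G_0'G'. \tag{15}$$

If $\eta\ge\ell^{-d}$, then (14) also holds with $z$ in place of $z_0$, and now $\|J\|\le\eta^{-1/2}$. Thus $\|G'W\psi\|\prec\min\{\lambda^{-1},(\eta\ell^d)^{-1/2}\}$, and (a) and (b) follow again.

For (c), the bound (8) gives $\mathbb E\|1_SJ\|_{\rm HS}^2\le C|S|\lambda$. By Markov's inequality we may assume $\|1_SJ\|\le\ell^{d/2}\lambda^{-24}$. Both terms of (15) begin with a factor $J$, and (c) follows.

For (d), replacing $G'$ by $G_0$ in $(W\phi,G'W\psi)$ costs $O_\prec(\ell^{-d}(\lambda^{-3/2}+\gamma_j\lambda^{-2}))$. Given $H_j$, the Gaussian quadratic form $(W\phi,G_0W\psi)$ has mean bounded by

$$C\ell^{-2d}\lambda^{-2}\big[(|\phi|,|\psi|)\operatorname{Tr}|G_0|+\|G_0\|_{\rm HS}\big].$$

Its standard deviation is at most $C\ell^{-2d}\lambda^{-2}\|G_0\|_{\rm HS}$. Such forms have exponential tails, which proves (d). ∎

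By (12), both $\mathbb E\min(1,\theta_j)$ and $\mathbb E\ln(1+\theta_j)$ are $O_\prec(1/\lambda_j)$.

**Lemma 3.** *Take one pivot and any $D$ and $z$. With probability $1-O_\prec(1/\lambda_i)$, no step $j\ge i$ is exceptional, and $Z_j\le\ell_j^{1/2}$ and $|\zeta_j-\zeta_i|\le C\ell_i^{-1/4}$ for all $j\ge i$.*

*Proof.* Consider the levels with $\lambda\le\lambda_j\le2\lambda$, for large $\lambda$. Start the chain at the first level with $\lambda_j\ge\sqrt\lambda$. There $Z\le e^{\lambda/4}$ except with probability $O(1/\lambda)$, by (9). Later exceptional steps have total probability $O(\lambda^{-4})$.

The sum of $\ln(1+\theta_j)$ up to $\lambda_j=2\lambda$ has mean $O_\prec(1)$. It therefore exceeds $\lambda/8$ with probability $O_\prec(1/\lambda)$. Otherwise $Z_j\le e^{\lambda/2}$ on these levels. Sum over $\lambda=2^m\lambda_i$, and use Lemma 2(b). ∎

Lemmas 2 and 3 show that the average (7) along any one pivot chain satisfies

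$$F_{j+1}-F_j\prec1/\lambda_j. \tag{16}$$

From now on $F_j$ refers to $D=\mathbb Z^d$, $Y=\{0\}$ and $z=E$. By Lemma 3, $\zeta_j$ has an almost sure finite real limit. Also $\mathbb Ep(\zeta_j)$ is continuous in $E$, and is the density of the mean spectral measure of $H_j|_{D_j}$ at the origin. These matrices converge to $H$ in the strong resolvent sense. Hence $\rho$ is continuous and positive, and

$$\mathbb Ep(\zeta_j)=\rho(E)+O_\prec(1/\lambda_j). \tag{17}$$

## 6. The Two Level Term

Over a suitable range of scales, the change of $F$ is given by a single resonance.

**Proposition 4.** *Let $\lambda=\lambda_i$ be large and $M=\lambda^{1/20}$. Let $i'$ be the first index with $\lambda_{i'}\ge\lambda+M$. Then*

$$F_{i'}=F_i\Big(1-c_q\rho(E)\big[\Theta(\ell_{i'})-\Theta(\ell_i)\big]\Big)+O_\prec(1/\lambda). \tag{18}$$

*Proof.* Put $R=\ell_{i'}$ and $r=\lambda\ell_i$. Run the chain with pivot $0$ in $\Lambda_R$. Its domains are the cubes $Q_j=\Lambda_R\cap\Lambda_{5\ell_{j+1}}$. It ends $O(M)$ steps after level $i$, at the quantities $\psi,Z,\zeta$ of the full matrix on $\Lambda_R$.

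This chain differs from the one in $\mathbb Z^d$ only in its last $O(1)$ steps. So (16) and Lemma 3 give

$$F_{i'}-F_i=\mathbb E[p(\zeta_i)\Delta]+O_\prec(1/\lambda),\qquad\Delta=Z^{1-q}-Z_i^{1-q}\in[-1,1]. \tag{19}$$

*Step 1: typical sites.* Call $y$ *admissible* if $2r<|y|\le R$ and every $Q_j$ containing $y$ also contains the cube of radius $5\ell_{i+1}$ about $y$.

For such $y$ and each $Q_j\ni y$, run the chain with pivots $\{0,y\}$ in $Q_j$, from level $i$ to level $j$. At level $i$ its two cubes are uncoupled. Thus $\psi_i^0=\psi_i$, and $(\psi_i^y,\zeta_i^y)$ is an independent translated copy of $(\psi_i,\zeta_i)$. Let $\psi^0,\psi^y,h^{0y},\zeta^y$ belong to the full matrix on $\Lambda_R$, and put

$$g=\frac{h^{0y}}{\sqrt{Z_iZ_i^y}},\qquad g_*=\frac{(\psi_i,H\psi_i^y)}{\sqrt{Z_iZ_i^y}}.$$

Call an admissible site $y$ *typical* if:

1. in all these chains, every $\gamma$ is at most $\lambda^{3/10}$, and both vectors stay within relative distance $\lambda^{-1/2}$ of their values at level $i$;
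2. $|g-g_*|\le\lambda^{-5/4}|y|^{-d}$ and $|g|\le|y|^{-d}$;
3. $Z_i^y\le\ell_i^{1/2}$ and $|\zeta^y-\zeta_i^y|\le1/\lambda$.

This event does not depend on $H_{yy}$. We claim that it fails with probability $O_\prec(\lambda^{-1/5})$.

There are $O(M^2)$ steps in all, so (12) and Lemma 2(a) give the claim for condition 1. Lemmas 3 and 2(b) then give it for condition 3.

For condition 2, steps with $11\ell_{j+2}<|y|$ leave $h^{0y}=0$. For the other steps use Lemma 2(d). The normalized overlap is $O(\lambda^{-1/2})$, because the vectors at level $i$ have disjoint supports. By (10) we may also replace $(\psi_j^0,W_j\psi_j^y)$ by $(\psi_i,W_j\psi_i^y)$. The resulting errors in $g$ are $O_\prec(\ell_j^{-d}\lambda^{-3/2})$, and they sum to $O_\prec(|y|^{-d}\lambda^{-3/2})$. Finally, $g_*$ has variance at most $C|y|^{-2d}\lambda^{-2}$. This proves the claim.

For typical $y$ we have $\psi=\psi^0+\psi(y)\psi^y$ and $h^{0y}+\psi(y)h^{yy}=0$. In terms of $v=\psi(y)\sqrt{Z_i^y/Z_i}$, this gives

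$$H_{yy}=\zeta^y-\frac{gZ_i^y}{v},\qquad\big\|\psi-\psi_i-\psi(y)\psi_i^y\big\|\le\lambda^{-1/2}(1+|v|)\sqrt{Z_i}. \tag{20}$$

Write $\|\cdot\|_{\rm out}$ for the norm outside $\Lambda_r$. Then

$$Z=Z_i(1+v^2)\big(1+O(\lambda^{-1/2})\big),\qquad\frac{\|\psi\|_{\rm out}}{\sqrt{Z_i}}=|v|+O\big(\lambda^{-1/2}(1+|v|)\big). \tag{21}$$

*Step 2: only typical sites contribute.* Let $\mathcal V$ be the event $\|\psi\|_{\rm out}\ge\lambda^{-1/10}\sqrt{Z_i}$, and define

$$w=1_{\mathcal V}\sum_{y\text{ typical}}\frac{\psi(y)^2}{\|\psi\|_{\rm out}^2}\in[0,1].$$

We show that

$$\mathbb E\big[|\Delta|(1-w)\big]\prec1/\lambda. \tag{22}$$

Call a step $j\ge i$ of the one pivot chain *late* if $\ell_j\ge\lambda^{70}\ell_i$, and *early* otherwise. There are $O(\ln\lambda)$ early steps. Call a late step *resonant* if $\gamma_j>\lambda^{9/10}$.

Suppose first that no step is resonant. We may discard exceptional steps, at a cost $O(M\lambda^{-9})$. The late $\theta_j$ sum to $O_\prec(\lambda^{-1/20})$. Write $Z-Z_i=2(\psi_i,\psi-\psi_i)+\|\psi-\psi_i\|^2$, and apply Lemma 2(c) with $S=Q_i$ to the late steps. We obtain

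$$|\Delta|\le C\sum_{\rm early}\min(1,\theta_j)+CM\sum_{\rm late}\theta_j^2+CM\lambda^{-9}.$$

By (12), $\mathbb E[\theta_j^2;\gamma_j\le\lambda^{9/10}]\prec\lambda^{-11/10}$. Since $M^2=\lambda^{1/10}$, this case contributes $O_\prec(1/\lambda)$.

Suppose next that step $j$ is resonant. Then $H_{j+1}$ on $Q_{j+1}\setminus\{0\}$ has a unit eigenvector $u$ whose eigenvalue is within $\lambda^{-9/10}\ell_j^{-d}$ of $E$. Let $\mathcal S$ be the set of sites that are not typical. We claim that

$$|\Delta|(1-w)\le C\big(\|u\|_{\mathcal S}^2+\lambda^{-1/5}\big). \tag{23}$$

This is trivial if $Q_{j+1}\subset\mathcal S$. Otherwise take a typical $y\in Q_{j+1}$. Let $\phi$ be the vector of the pivot $y$ at level $j+1$, in the two pivot chain in $Q_{j+1}$. Solving the eigenvalue equation away from the pivots gives $\|u-u(y)\phi\|\le\lambda^{-9/10+3/10}$. So the normalized vector $\psi_i^y$ is within $C\lambda^{-1/2}$ of $\pm u$.

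On $\mathcal V$, (20) and (21) now give $1-w\le C(\|u\|_{\mathcal S}^2+\lambda^{-4/5})$. Off $\mathcal V$, they give $|v|\le2\lambda^{-1/10}$, and hence $|\Delta|\le C\lambda^{-1/5}$. This proves (23).

For late $j$, only $O_\prec(\ell_j^d/\lambda)$ sites of $Q_{j+1}$ are inadmissible. Hence $\mathbb E|\mathcal S\cap Q_{j+1}|\prec\ell_j^d\lambda^{-1/5}$. The event $y\in\mathcal S$ does not depend on $H_{yy}$, so (8) applies to each site. Summed over all such $u$ and $j$, the right side of (23) has mean $O_\prec(M\lambda^{-9/10-1/5})$. This proves (22).

*Step 3: the resonance integral.* Fix a typical $y$ and integrate over $H_{yy}$. By (20), $|dH_{yy}|=|g|Z_i^y\,dv/v^2$. By (21), $\mathcal V$ holds for $|v|\ge2\lambda^{-1/10}$ and fails for $|v|\le\frac12\lambda^{-1/10}$. On $\mathcal V$,

$$p(H_{yy})=p(\zeta_i^y)+O(1/\lambda),\qquad \frac{\psi(y)^2}{\|\psi\|^2_{\rm out}}=\frac{1+O(\lambda^{-2/5})}{Z_i^y},$$

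$$\Delta=-Z_i^{1-q}\big[1-(1+v^2)^{1-q}+O(\lambda^{-1/2})\big].$$

The factors $Z_i^y$ cancel. An integration by parts gives

$$\int_{\mathbb R}\frac{1-(1+v^2)^{1-q}}{v^2}\,dv=\sqrt{\frac\pi2}\;c_q.$$

Therefore

$$\int1_{\mathcal V}\frac{\psi(y)^2}{\|\psi\|_{\rm out}^2}\,\Delta\;p(H_{yy})\,dH_{yy}=-Z_i^{1-q}|g|\Big[\sqrt{\frac\pi2}\,c_q\,p(\zeta_i^y)+O(\lambda^{-1/10})\Big].$$

Multiply by $p(\zeta_i)$ and average. We may replace $g$ by $g_*$ and, by the Cauchy–Schwarz inequality, drop the condition that $y$ is typical. The error is $O_\prec(|y|^{-d}\lambda^{-11/10})$.

Given the two cubes at level $i$, the variable $g_*$ is a centred Gaussian. By (2) its standard deviation is $a(y)+O(\ell_{i+1}|y|^{-d-1})$. The cubes are independent, so by (17) the site $y$ contributes

$$-c_q\rho(E)F_i\,a(y)+O_\prec\big(|y|^{-d}\lambda^{-11/10}+\ell_{i+1}|y|^{-d-1}\big)$$

to $\mathbb E[p(\zeta_i)\Delta w]$. The errors sum to $O_\prec(1/\lambda)$. The sum of $a(y)$ over inadmissible sites with $\ell_i<|y|\le R$ is also $O_\prec(1/\lambda)$. With (19) and (22), this proves (18). ∎

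## 7. Exponentiation and Proofs of the Theorems

Put $\tau=c_q\rho(E)$. In (18) the increment of $\Theta$ is $O(M/\lambda)$, so the factor multiplying $F_i$ may be replaced by an exponential. We iterate over consecutive blocks, and use (16) inside the last one. Each block has logarithmic length at least $\lambda^{1/20}$ and error $O_\prec(1/\lambda)$. Hence, for $j\ge i$,

$$F_j=F_i\,e^{-\tau[\Theta(\ell_j)-\Theta(\ell_i)]}+O(\lambda_i^{-1/40}). \tag{24}$$

If $A$ is small, then $e^{\tau\Theta(\ell_j)}\le C\lambda_j^{1/100}$. The errors stay summable after multiplication by this factor, and so

$$F_je^{\tau\Theta(\ell_j)}=F_ie^{\tau\Theta(\ell_i)}+O(\lambda_i^{-1/40}). \tag{25}$$

We now relate $F_j$ to the observables. Let $\ell_j\le L<\ell_{j+1}$ and $\lambda=\ln L$.

*Finite volume.* Take a pivot in $\Lambda_L$ at distance at least $L/\lambda$ from the boundary. Its chain agrees with the chain in $\mathbb Z^d$ except for the last $O(\ln\lambda)$ steps. The other sites form a fraction $O(1/\lambda)$ of the volume. By (7) and (16),

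$$I_q(E,L)=F_j+O_\prec(1/\lambda). \tag{26}$$

*Complex energy.* Let $z=E+i\eta$ with $\eta=L^{-d}$. Let $k$ be the last index with $\eta\ell_k^d\le\lambda^{-30}$. Then

$$\psi_k(z)-\psi_k(E)=i\eta\,(H_k|_{D_k\setminus\{0\}}-z)^{-1}\psi_k(E),\qquad \zeta_k(z)-\zeta_k(E)=i\eta\,(\psi_k(z),\psi_k(E)).$$

By (9) and Lemma 3, passing from $E$ to $z$ changes the average (7) by $O_\prec(1/\lambda)$.

Continue the chain at $z$. After $O(\ln\lambda)$ steps the second bound in Lemma 2(a) applies, and it is summable. By strong resolvent convergence the chain tends to $\zeta(z)=H_{00}-1/G_{00}(z)$ and $Z(z)=\operatorname{Im}\zeta(z)/\eta$. With Lemma 3, this gives

$$\mathbb E\big[p(\zeta(z))Z(z)^{1-q}\big]=F_j+O_\prec(1/\lambda). \tag{27}$$

The same estimates give $Z(z)\le2\ell_k^{1/2}$ with probability tending to one. Thus $\operatorname{Im}\zeta(E+i\eta)\to0$ in probability.

*Proof of Theorem 2.* By (25), $F_je^{\tau\Theta(\ell_j)}$ has a limit $\kappa_q(E)$, which it approaches with error $O(\lambda_j^{-1/40})$. Then (26) and (27) give (5) and (6).

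In a fixed finite volume, (9) shows that $Z\to1$ and $\zeta\to E$ in probability as $B\to0$, uniformly in $E$. For fixed $i$ we therefore have $F_i\to p(E)$ and $\Theta(\ell_i)\to0$. Let $B\to0$ and then $i\to\infty$ in (17), (24) and (25). Together with (26), this proves the remaining statements. ∎

*Proof of Theorem 1.* For almost every pair of energy and realization, $\zeta(E+i0)$ is finite and $G_{00}(E+i0)$ is finite and nonzero. We have shown that $\zeta(E+i0)$ is real. Hence the spectral measure $\mu$ of $\delta_0$ is almost surely singular.

Since $\zeta$ is a Herglotz function, $Z(E+i\eta)=\|G\delta_0\|^2/|G_{00}|^2$ increases to a limit $Z_*(E)$ as $\eta\downarrow0$. This limit does not depend on $H_{00}$.

Suppose $\Theta(\infty)=\infty$. Since $\rho(E)>0$, (24) gives $F_j\to0$ for $q=2$. By (27) and Fatou's lemma, $Z_*(E)=\infty$ for almost every $E$, almost surely. At an atom of $\mu$ we would have $Z_*(E)=1/\mu(\{E\})<\infty$. The atoms therefore lie in a Lebesgue null set independent of $H_{00}$. By (8), there are almost surely none.

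Suppose $\Theta(\infty)<\infty$. In (24) let $j\to\infty$, then $q\downarrow1$, and then $i\to\infty$. With (27), this gives

$$\lim_{q\downarrow1}\limsup_{\eta\downarrow0}\mathbb E\big[p(\zeta(z))(1-Z(z)^{1-q})\big]=0.$$

By Fatou's lemma, $Z_*(E)<\infty$ for almost every $E$, almost surely. The Simon–Wolff theorem [17] states that if $\lim_{\eta\downarrow0}\|G(E+i\eta)\delta_0\|<\infty$ for almost every $E$, then $\mu$ is pure point for almost every $H_{00}$.

In both cases, translation invariance extends the conclusion from $\delta_0$ to every site. ∎

## 8. Application to Power Law Banded Ensembles

### 8.1 The Logarithmic Threshold

Let $a(x)=b\|x\|^{-d}\ln^{-\sigma}(1+\|x\|)$ with $1\le\sigma\le2$, where $\|x\|$ is the Euclidean norm. Let $s_d$ be the area of the unit sphere, so that $s_1=2$. Fix bounded ranges of $E$ and of $q\ge1$, and take $b$ small.

**1) $\sigma=1$.** The spectrum is purely singular continuous. Here $\Theta(L)=s_db\ln\ln L+\text{const}+o(1)$, so Theorem 2 gives

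$$I_q(E,L)\sim C_q(E)(\ln L)^{-(q-1)d_q},\qquad d_q=2\sqrt2\,s_d\,b\,\rho(E)\,\frac{\Gamma(q-\frac12)}{\Gamma(q)}, \tag{28}$$

with $C_q(E)>0$. The exponent is exact at fixed $b$: all higher order corrections to it are contained in the density of states. Moreover,

$$\lim_{L\to\infty}\frac{P(E,L^{-d})}{I_2(E,L)}=1. \tag{29}$$

This is Chalker's scaling in time averaged form, with equality of amplitudes as well as exponents.

The same conclusions hold for the profile $a(r)^{-2}=1+[r\ln(1+r)/b]^2$ of [9]. For $d=1$ and $\rho(0)\to(2\pi)^{-1/2}$, formula (28) reduces to the value $4b\,\Gamma(q-\frac12)/(\sqrt\pi\,\Gamma(q))$ predicted there.

**2) $\sigma>1$.** The spectrum is pure point, and $\Theta(\infty)=s_db/(\sigma-1)+O(b)$. For $q>1$ the limiting moments vanish with an essential singularity at the threshold:

$$I_q(E,\infty)\asymp\exp\Big(-\frac{c_q\,s_d\,b\,\rho(E)}{\sigma-1}\Big),\qquad\sigma\downarrow1. \tag{30}$$

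### 8.2 The Critical PLBRMT

The ensemble of [3] has $d=1$ and $a(x)^2=\frac12B^2/(B^2+x^2)$. On $\Lambda_L$ it agrees with a profile satisfying (2) whenever $B$ is small and $B\ln(1+2L)\le A$. Since $c_2=\sqrt{2\pi}$, Theorem 2(ii) gives

$$\sqrt{2\pi}\,I_2(0,L)=L^{-\sqrt2B}+o(1)\qquad\text{as }B\to0\text{ with }B\ln L\text{ bounded}.$$

This agrees with the dimension $d_2=\sqrt2B$ used in [3].

## 9. Conclusions

For weak, smooth Gaussian hopping of order at most $|x|^{-d}/\ln|x|$, the sum that appears in the two level term of the VE decides the spectral type in every dimension. When the constant $A$ is also small, the exponential of this term gives the asymptotics of the eigenfunction moments and of the return probability, up to a constant. The logarithmic threshold is thus a localization transition with exactly known critical exponents.

We have not treated the PLBRMT at fixed $B$ and $L\to\infty$. Distant levels cost a factor $\sqrt{\ln\ell}$ in (14), and the Appendix needs a growing number of nonresonant cells. The logarithm in (2) pays for both. Large couplings, moments with $q<1$, and the local density of states correlation at a single real frequency are also outside our results.

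## Appendix. Proof of the Screening Lemma

Fix $D$ and $z$. Sets are subsets of $\mathbb Z^d$, and all vectors and matrices are restricted to $D$.

### A.1 The Induction Hypothesis

We say that $N$ *screens* a finite set $U$ at scale $j$, with constant $C_0$, if for all $\psi,\psi'$

$$|(\psi,[T_j,1_U]\psi')|\le C_0\,\epsilon_j\,|||\psi|||\;|||\psi'|||,\qquad|||\psi|||^2=\|\psi\|_N^2+\epsilon_j^{-2}\|T_j\psi\|_N^2. \tag{A.1}$$

For any symmetric $T$,

$$(\psi,[T,1_U]\psi')=(T\psi,1_U\psi')-(\psi,1_UT\psi'). \tag{A.2}$$

So changing $U$ inside $N$ raises the constant by at most $1$.

Partition $\mathbb Z^d$ into nested cubes of side $\ell_j$, called $j$-cells. For a cell $c$, let $c^k$ be the concentric cube of side $2k+1$ cells. We define *bad* $j$-cells inductively, with the following two properties.

**(H1)** The event that $c$ is bad has probability at most $\lambda_j^{-1/9}$, and depends only on the $H_{xy}$ with $x,y\in c^7$.

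**(H2)** If $\partial_{5n_j\ell_j}U$ meets no bad cell, then it screens $U$ with constant $12$.

A $0$-cell is bad if it contains a site $x$ with $\sum_{0<|x-y|\le\ell_0}|H_{xy}|>\epsilon_0$. Then (H2) follows from the Schur test, and (H1) holds for small $B$.

Assume (H1) and (H2) at scale $j$. From now on a cell means a $(j+1)$-cell, and $\ell,\lambda,n$ carry the index $j+1$. Write $T=T_j$, $W=W_j$, $T'=T+W$, $\epsilon=\epsilon_j$ and $\epsilon'=\epsilon_{j+1}$.

### A.2 Construction of the Cutoff

Call a cell $c$ *sparse* if $c^1$ contains at most $200\cdot15^d$ bad $j$-cells. If it contains more, then $200$ of them depend on disjoint sets of entries. By (H1), this has probability at most $[(3n_j^2)^d\lambda_j^{-1/9}]^{200}\le\lambda_j^{-20}$.

Suppose that all cells meeting $\partial_1U$ are sparse. Thicken every bad $j$-cell by $5n_j\ell_j$, and add to $U$ each connected component of the thickened set which meets both $U$ and its complement. These components have diameter $O(n_j\ell_j)\ll\ell$. Now (H2) applies to the enlarged set. By (A.2),

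$$N=\partial_\ell U\ \text{ screens }U\text{ at scale }j\text{ with constant }13. \tag{A.3}$$

Thus $\epsilon^{-1}[T,1_U]$ defines a bilinear form of norm at most $13$ on the range of $\psi\mapsto(1_N\psi,\epsilon^{-1}1_NT\psi)$. Extend this form by orthogonal projection. We obtain matrices on $\ell^2(N)$, of norm at most $13$, such that

$$[T,1_U]=\epsilon\mathcal B_0+\mathcal B_1T+T\mathcal B_2+\epsilon^{-1}T\mathcal B_3T.$$

Then (11) holds with $\mathcal C=1_U-\mathcal B_2-\epsilon^{-1}\mathcal B_3T$. So Lemma 1 follows once the induction is closed.

### A.3 Good Cells at the Next Scale

Call $c$ *regular* if all cells of $c^2$ are sparse and, for every $k$, the $k$-th singular value of $G_c=(T|_{c^2})^{-1}$ is at most $\ell^d\lambda^{1/8}/k$. By (9), this fails with probability $O(\lambda^{-1/8})$.

For regular $c$, apply (11) with $U=c^1$ and multiply by $1_cG_c$. This gives

$$1_c=P_cT+R_c,\qquad P_c=1_cG_c(1_U+\mathcal B_1),\qquad R_c=\epsilon\,1_cG_c\mathcal B_0. \tag{A.4}$$

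The matrices $P_c$ and $R_c$ act only on coordinates in $c^2$.

Let $k$ run over the $O(\lambda)$ powers of two up to $\ell^d$. Let $\Pi_{c,k}$ project onto the left singular vectors of $1_cG_c$ in $\ell^2(c)$ with indices in $[k,2k)$. Then

$$\sum_k\Pi_{c,k}=1_c,\qquad\operatorname{rank}\Pi_{c,k}\le k,\qquad\|\Pi_{c,k}G_c\|\le\ell^d\lambda^{1/8}/k.$$

Call $c$ *good* if all cells of $c^3$ are regular and (10) holds for

$$X\in\{\Pi_{c,k}^{\mathsf T},\ \Pi_{c,k}P_c1_{c''}\},\qquad X'=\Pi_{c',k'},$$

for all $k,k'$ and all cells $c',c''\subset c^3$. Otherwise $c$ is bad. For large $\ell_0$, this definition satisfies (H1) at scale $j+1$.

### A.4 A Local Estimate

Put $\omega_k=\sqrt k+\sqrt\lambda$ and

$$[\psi]_c=\sum_k\omega_k\|\Pi_{c,k}\psi\|,\qquad[\psi]_c^+=\max_{c'\subset c^3}[\psi]_{c'}.$$

Note that $\sqrt k+\sqrt{k'}\le\lambda^{-1/2}\omega_k\omega_{k'}$, $\sum_k\omega_k/k\le C\sqrt\lambda$ and $\sum_k\omega_k^2/k\le C\lambda$. On a good cell we therefore have

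$$\|\Pi_{c,k}^{\mathsf T}W\psi\|\prec\ell^{-d}\lambda^{-3/2}\omega_k[\psi]_c^+,\qquad\|\Pi_{c,k}P_c1_{c''}W\psi\|\prec\lambda^{-11/8}\frac{\omega_k}k[\psi]_c^+. \tag{A.5}$$

Insert $T=T'-W$ in (A.4) and use (10). The term $R_c\psi$ is absorbed, because $\ell^d\epsilon\prec\lambda^{-20}$. We obtain

$$\|\Pi_{c,k}\psi\|\prec\frac{\lambda^{1/8}}k\Big(\ell^d\|T'\psi\|_{c^2}+\frac1\lambda\sum_{c'\subset c^3}\sum_{k'}(\sqrt k+\sqrt{k'})\|\Pi_{c',k'}\psi\|\Big). \tag{A.6}$$

Summation with the weights $\omega_k$ gives a contraction:

$$[\psi]_c\le\tfrac12[\psi]_c^++\lambda\ell^d\|T'\psi\|_{c^2}. \tag{A.7}$$

A priori, $[\psi]_c$ can exceed $\|\psi\|_c$ by a power of $\ell$. Using (A.7) alone would then need a number of good cells of order $\lambda$, so we remove this power first.

Let $m\ge\|\psi\|_{c^3}+\ell^d\|T'\psi\|_{c^3}$. Combining (A.6) with $\|\Pi_{c',k'}\psi\|\le m$ gives

$$\|\Pi_{c,k}\psi\|\le\min\big(m,[\psi]_c^+/k\big)+\lambda m/\sqrt k.$$

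Hence

$$[\psi]_c\le C\sqrt{m[\psi]_c^+}+C\lambda^2m. \tag{A.8}$$

Suppose that all cells of $c^n$ are good, and take $m=\|\psi\|_{c^n}+\ell^d\|T'\psi\|_{c^n}$. Initially $[\psi]_{c'}\le\ell^dm$ throughout $c^n$. After $O(\ln\lambda)$ applications of (A.8), each moving three cells inwards, this bound improves to $C\lambda^2m$. Then apply (A.7) another $O(\ln\lambda)$ times. Since $n\gg\ln\lambda$, we reach

$$\|\psi\|_c\le[\psi]_c\le\lambda^{-20}\|\psi\|_{c^n}+3\lambda\ell^d\|T'\psi\|_{c^n}. \tag{A.9}$$

Extension by orthogonal projection, as in A.2, turns (A.9) into an identity

$$1_c=P_c'T'+R_c',\qquad\|P_c'\|\le C\lambda\ell^d,\qquad\|R_c'\|\le C\lambda^{-20}, \tag{A.10}$$

where $P_c'$ and $R_c'$ act only on coordinates in $c^n$.

### A.5 Closing the Induction

Let $N=\partial_{5n\ell}U$ meet only good cells. At the cost of $1$ in the constant, replace $U$ by the union of the cells it meets. Let $N_k$ be the union of the cells within $k$ cells of both $U$ and its complement, so that $N_{4n}\subset N$.

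Take $\psi,\psi'$ with $|||\psi|||,|||\psi'|||\le1$ at scale $j+1$. We must show that $|(\psi,[T',1_U]\psi')|\le11\epsilon'$. Every construction below is also applied to $\psi'$.

*Removing the source.* Put $\phi=\sum_{c\subset N_{2n}}P_c'^{\mathsf T}T'\psi$ and $\xi=\psi-\phi$. By the transpose of (A.10), both $\phi$ and $T'\phi$ are supported in $N$. Each site lies in $O(n^d)$ of the cubes $c^n$, so

$$\|\phi\|\le1,\qquad\|T'\phi\|\le2\epsilon',\qquad\|T'\xi\|_{N_{2n}}\prec\lambda^{-20}\epsilon'.$$

By (A.2), the terms containing $\phi$ or $\phi'$ contribute at most $10\epsilon'$. By (A.9),

$$\sum_{c\subset N_n}[\xi]_c^2\prec\lambda^{-40}. \tag{A.11}$$

It now suffices to prove

$$(\xi,[T+W,1_U]\xi')\prec\ell^{-d}\lambda^{-40}, \tag{A.12}$$

because the right side is much smaller than $\epsilon'$.

*Reducing to scale $j$.* Put

$$\beta=\sum_{c\subset N_1}P_c^{\mathsf T}W\xi,\qquad f=\sum_{c\subset N_1}R_c^{\mathsf T}W\xi.$$

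Both vectors are supported in $N_3$. The transpose of (A.4) gives $T\beta=1_{N_1}W\xi-f$. By (A.5) and (A.11), $\|\beta\|\prec\lambda^{-20}$ and $\|f\|\prec\epsilon\lambda^{-20}$.

On $N_1\supset\partial_\ell U$ we have $T(\xi+\beta)=T'\xi-f$. So (A.3) gives

$$(\xi+\beta,[T,1_U](\xi'+\beta'))\prec\epsilon\lambda^{-40}.$$

The difference between this expression and the left side of (A.12) consists of $(\xi,[W,1_U]\xi')$ and of terms containing $\beta$ or $\beta'$. Expand the latter by (A.2), using $T\xi=T'\xi-W\xi$ and the formula for $T\beta$. Up to an exchange of primes, only three kinds of terms occur, all supported in $N_3$.

1. Pairings of $\xi'$ or $\beta'$ with $T'\xi$ or $f$. These are $O_\prec(\epsilon\lambda^{-40})$.

2. Terms $(\xi',1_cW\xi)=\sum_k(\Pi_{c,k}\xi',\Pi_{c,k}^{\mathsf T}W\xi)$. By (A.5), each is $O_\prec(\ell^{-d}[\xi']_c[\xi]_c^+)$.

3. Terms
$$(\beta',1_{c''}W\xi)=\sum_{c\subset N_1}\sum_k\big(\Pi_{c,k}^{\mathsf T}W\xi',\ \Pi_{c,k}P_c1_{c''}W\xi\big).$$
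Only cells $c$ with $c''\subset c^2$ contribute. By (A.5), each contributes $O_\prec(\ell^{-d}[\xi']_c^+[\xi]_c^+)$.

Summing over cells with (A.11) proves (A.12). This establishes (H2) at scale $j+1$ and completes the proof of Lemma 1. ∎
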